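# From Chebyshev to Silver: Near-Optimal Step Sizes for the Gradient Method on a Quadratic plus a Smooth Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** With the best predetermined step sizes, $N$ iterations of the gradient method reach an accuracy of order $N^{-2}$ on convex quadratics, but only $N^{-p}$, with $p=\log_2(1+\sqrt2)$, on smooth convex functions. We determine how one rate turns into the other. Consider sums of an $L$-smooth convex quadratic and an $\ell$-smooth convex function, with $0\le\ell\le L$ and initial distance $R$. We construct nonnegative steps, depending only on $N$, $\ell$ and $L$, whose worst-case error is
$$O\big(LR^2/N^2+\ell^{1-p/2}L^{p/2}R^2/N^p\big).$$
In unrestricted dimension, no predetermined nonnegative steps improve on this by more than a constant times a fixed power of $\log(2+N\sqrt{\ell/L})$. In particular, such steps can keep the quadratic rate if and only if $\ell=O(L/N^2)$.

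*Keywords:* Performance estimation, Gradient method, Quadratic functions, Step-size schedules, Lower bounds

## 1. INTRODUCTION

Performance estimation (Drori and Teboulle (2014); Taylor et al. (2017)) treats the search for a method's worst function as an optimization problem. Bousselmi et al. (2022, 2024) brought within its reach the class $\mathcal Q_{0,L}$ of convex quadratics and classes of the form $h(x)+g(Ax)$. For the gradient method with step $1/L$, they found that the worst cases on $\mathcal Q_{0,L}$ and on the class $\mathcal F_{0,L}$ of $L$-smooth convex functions differ by a factor of at most $e$. They asked about the gap for other methods.

Once the steps are optimized, this gap is polynomial. Chebyshev steps give the rate $N^{-2}$ on $\mathcal Q_{0,L}$ (Young (1953)). On $\mathcal F_{0,L}$, the silver steps of Altschuler and Parrilo (2025) give $N^{-p}$, where
$$p=\log_2(1+\sqrt2)\approx1.272 .$$
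Lower bounds were initiated by Ma and Chen (2026) and reached the exponent $p$ in Ye and Liu (2026). Jeong and Hong (2026), who also survey the intermediate results, proved that $N^{-p}$ is optimal up to a constant.

In this work, we study the class $h(x)+g(Ax)$ with $g$ quadratic, which connects the two settings. If $h$ is $\ell$-smooth, the results above place the optimal error between $L/N^2+\ell/N^p$ and $L/N^p$. We improve both bounds by polynomial factors and make them match up to logarithms. For example, when $\ell=L/N$, they leave the exponent anywhere between $1.272$ and $2$. We show that it is $1+p/2\approx1.636$.

The closest upper bounds that we know concern different settings. Agarwal et al. (2021) study Chebyshev steps on quadratics under additive noise. Kelner et al. (2022) treat sums of non-interacting functions, and Altschuler and Parrilo (2024) use random steps on separable functions. Here the steps are deterministic and the two terms interact arbitrarily.

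## 2. PEP FORMULATION

**Definition 1.** For $L>0$ and $\ell\ge0$, the class $\mathcal C_{\ell,L}$ consists of the functions
$$f(x)=h(x)+\tfrac12x^TQx,\qquad h\in\mathcal F_{0,\ell},\quad 0\preceq Q\preceq LI,$$
in any finite dimension.

A *schedule* is a finite list of nonnegative steps $\alpha_k$, and its *length* is their sum. It defines the method
$$x_{k+1}=x_k-\alpha_k\nabla f(x_k),\tag{GM}$$
which has no separate access to $h$ or $Q$. The performance of an $N$-step schedule $\alpha$ is
$$\begin{aligned}\mathcal W(\alpha)=\sup\ &f(x_N)-f(x^*)\\ \text{s.t. }&f\in\mathcal C_{\ell,L},\quad x^*\text{ minimizes }f,\\ &x_1,\dots,x_N\text{ follow (GM)},\quad\|x_0-x^*\|\le R.\end{aligned}\tag{PEP}$$
We write $\mathcal W_N$ for the infimum over all $N$-step schedules. By homogeneity, we take $R=1$ in the proofs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

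## 3. PROBLEM STATEMENT AND MAIN RESULT

Our aim is to compare $\mathcal W_N$ with the optimal rate $LR^2/N^2$ on quadratics. A single parameter governs the gap.

**Theorem 2.** Let $L>0$, $0\le\ell\le L$, $N\ge1$ and $\nu=N\sqrt{\ell/L}$. Then
$$c\,\frac{LR^2}{N^2}\,\frac{(1+\nu)^{2-p}}{\log^C(2+\nu)}\ \le\ \mathcal W_N\ \le\ C\,\frac{LR^2}{N^2}\,(1+\nu)^{2-p}.$$

Thus the nonquadratic term costs only a constant factor for horizons up to $\sqrt{L/\ell}$. Beyond that, the costs of the two terms multiply. An accuracy $\delta\le\ell R^2$ takes
$$\sqrt{L/\ell}\ \cdot\ (\ell R^2/\delta)^{1/p}$$
iterations, up to constants and a power of $\log(2+\ell R^2/\delta)$.

**Corollary 3.** Let $0\le\ell\le L$, $0<\mu\le L$ and $0<\delta\le1/2$. There is a schedule of
$$O\Big(\sqrt{L/\mu}\,(1+\ell/\mu)^{1/p-1/2}\log(1/\delta)\Big)$$
steps that reduces the distance to the minimizer by a factor $\delta$ for every $\mu$-strongly convex $f\in\mathcal C_{\ell,L}$.

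*Proof.* With $C\sqrt{L/\mu}\,(1+\ell/\mu)^{1/p-1/2}$ steps, Theorem 2 gives an error of at most $\mu R^2/8$. This halves the distance, and we repeat the schedule. ∎

When $\ell=O(\mu)$, the gradient method therefore attains the accelerated complexity $\sqrt{L/\mu}\,\log(1/\delta)$ without momentum. An example is least squares with any well-conditioned smooth regularizer.

Sections 4 and 5 prove the upper bound of Theorem 2. Section 6 proves the lower bound.

## 4. A DEFORMATION OF THE CHEBYSHEV STEPS

Let $n\ge4$ be a power of two. For $k\ge1$, let $[k]$ be the largest power of two dividing $k$. Set $[0]=n$ and $s_k=[k]/n$.

For $a\in[0,\pi/2]$ and $M$ a power of two, define a list $B_M(a)$ of $M-1$ angles. The list $B_1(a)$ is empty, and
$$B_{2M}(a)=\big(B_M(a'),\ a'/M,\ B_M(a/2)\big),\qquad a'=(\pi-a)/2 .$$
This is a version of the ordering of Lebedev and Finogenov (1971). We shorten the associated Chebyshev steps by a concave map, which provides damping at every scale.

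**Definition 4.** Let $(\omega_1,\dots,\omega_{n-1})=B_n(0)$, $\theta=1/400$ and $\varphi(t)=t-\frac13t^{1+\theta}$. The schedule $\mathcal S_n$, of length one, is
$$\alpha_k=\frac{\varphi(t_k)}{T_0},\qquad t_k=\frac1{n^2\sin^2\omega_k},\qquad T_0=\sum_{k=1}^{n-1}\varphi(t_k).$$

The entries strictly between two consecutive multiples of $M$ form a list $B_M(a)$, which we call a *block of size $M$*. Also $\omega_k[k]\in[\pi/4,\pi/2]$, so
$$4s_k^2/\pi^2\le t_k\le4s_k^2\le1.\tag{1}$$
The sines of the entries of $B_M(a)$ are the numbers $\sin((a+j\pi)/M)$ for $1\le j<M$. This follows by induction: separate even and odd $j$, and replace the odd angles by their supplements.

In particular, $\sum t_k=(1-n^{-2})/3$. On $[0,1]$, the function $\varphi$ is increasing and concave, with $2t/3\le\varphi(t)\le t$. Hence $1/5\le T_0\le1/3$.

For $0\le j<k\le n$, put
$$P_{j,k}(\lambda)=\prod_{j<i<k}(1-\alpha_i\lambda),\qquad P=P_{0,n}.$$

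**Lemma 5.** Let $0\le\lambda\le n^2/5$.

(a) We have $cs_k^2\le\alpha_k\le Cs_k^2$ and $\alpha_k\le1/2$.

(b) If $\lambda\ge1$, then $0\le P(\lambda)\le1/(2\lambda)$.

(c) If $k-j\le\max([j],[k])$ and $\sigma=(k-j)/n$, then
$$|P_{j,k}(\lambda)|\le C\sigma^{-1/16}(1+\sigma^2\lambda)^{-1}.$$

*Proof.* Every step except the smallest occurs twice. Together with (1), this gives (a). For $\lambda\le1$, all factors lie in $[0,1]$ and (c) is immediate.

Let $\lambda\ge1$. Since $n^{-2}\le T_0/\lambda\le1/3$, we can write $T_0/\lambda=\varphi(t)$ with $t=(n\sin\omega)^{-2}\le1$ and $\omega\in(0,\pi/2]$. Then $1/(5\lambda)\le t\le1/(2\lambda)$. Monotonicity and concavity of $\varphi$ give
$$|1-\alpha_i\lambda|=\Big|1-\frac{\varphi(t_i)}{\varphi(t)}\Big|\le\Big|1-\frac{t_i}t\Big|\cdot\begin{cases}1&\text{if }t_i<t,\\ 1-\theta t^\theta/3&\text{if }t_i\ge t,\end{cases}\tag{2}$$
where we used $t\varphi'(t)/\varphi(t)\le1-\theta t^\theta/3$.

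Consider a block $B_M(a)$. Put $z=M\sin\omega$ and $D(y)=\sin(My)/(M\sin y)$. The product formula for the sine gives
$$\prod_{i\in\text{block}}\Big(1-\frac{t_i}t\Big)=\frac{D(\omega-a/M)\,D(\omega+a/M)}{D(a/M)^2}.\tag{3}$$
For the full list, this equals $D(\omega)^2\le t$. The only unpaired factor of $P$ is nonnegative, so (b) follows.

In general, $D(a/M)\ge2/\pi$, $|D|\le1$ and $M|\sin(\omega\pm a/M)|\ge z-\pi/2$. Hence $|D(\omega\pm a/M)|\le4/(1+z)$, and (3) is at most $40(1+z)^{-2}$ in absolute value. At least $z/\pi-3/2$ indices of the block satisfy $t_i\ge t$. The additional factors in (2) therefore contribute at most
$$2\exp\big(-\theta t^\theta z/10\big)=2\exp\big(-\theta(M/n)^{2\theta}z^{1-2\theta}/10\big).\tag{4}$$

For (c), write $k-j=M_1+\dots+M_r$ in decreasing powers of two, and put $z_i=M_i\sin\omega$. Start from $j$ if $k-j\le[j]$, and from $k$ otherwise. The indices between $j$ and $k$ split into $r$ groups. Group $i$ is a block of size $M_i$ together with, if $i<r$, one index $u$ with $[u]=M_i$.

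By (1) and (3), the product of the numbers $|1-t_u/t|$ over group $i$ is at most
$$40(1+z_i)^{-2}\max(1,4z_i^2)\le2^8 .$$
It is at most one if $z_i\le1/2$. At most $2+\log_2(1+z_1)$ groups have $z_i>1/2$. Applying (4) to the largest block, we obtain
$$(1+z_1)^2|P_{j,k}(\lambda)|\le C(1+z_1)^{10}\exp(-c\sigma^{2\theta}z_1^{1-2\theta})\le C\sigma^{-20\theta/(1-2\theta)}.$$
Finally, $20\theta/(1-2\theta)<1/16$ and $z_1^2\ge\sigma^2\lambda/2$. ∎

## 5. ANALYSIS OF THE GRADIENT METHOD

We will use $\mathcal S_n$ as the elementary step of the silver recursion. The recursion needs the following inequality with its exact constants.

**Definition 6.** A schedule of length $T$ is *composable* on a class if, for every $f$ in the class and every start $x$, its output $x'$ satisfies
$$T\big(f(x')-f(z)\big)+\frac{T^2}2\|\nabla f(x')\|^2+\frac12\|x'-z\|^2\le\frac12\|x-z\|^2\quad\forall z.\tag{5}$$

Replacing $f$ by $Tf$ reduces (5) to the case $T=1$. The next lemma is a variant of the known joining rules (Altschuler and Parrilo (2025); Grimmer et al. (2024); Zhang and Jiang (2024)).

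**Lemma 7.** The single step $1/L$ is composable on $\mathcal F_{0,L}$. If a schedule $\mathcal S$ of length $T$ is composable on a class of differentiable convex functions, so is $(\mathcal S,(\sqrt2-1)T,\mathcal S)$.

*Proof.* For the first claim, take $L=1$. Add $f(x)-f(z)\le\langle\nabla f(x),x-z\rangle$ to the smooth convex interpolation inequality, which here reads
$$f(x')\le f(x)-\tfrac12\|\nabla f(x)\|^2-\tfrac12\|\nabla f(x')\|^2 .$$

For the second, take $T=1$ and $\beta=\sqrt2-1$. The three parts map $x$ to $a$, then to $b=a-\beta g$ with $g=\nabla f(a)$, then to $x'$. Put $g'=\nabla f(x')$ and $\delta=f(a)-f(x')$.

Add (5) for the last part at $z=a$ and at $z=x'$, and use $\langle g,a-x'\rangle\ge\delta$. This gives $\|g'\|^2\le(1-\beta)\delta+\beta^2\|g\|^2$, that is,
$$(1+\sqrt2)\|g'\|^2\le\sqrt2\,\delta+\beta\|g\|^2.\tag{6}$$
Convexity also gives
$$\beta(f(a)-f(z))-\tfrac{\beta^2}2\|g\|^2+\tfrac12\|b-z\|^2\le\tfrac12\|a-z\|^2 .$$
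Adding (5) for both copies of $\mathcal S$ yields
$$(1+\sqrt2)(f(x')-f(z))+\sqrt2\,\delta+\beta\|g\|^2+\tfrac12\|g'\|^2+\tfrac12\|x'-z\|^2\le\tfrac12\|x-z\|^2 .$$
Inserting (6) gives (5) with length $1+\sqrt2$. ∎

Our main technical result is that the deformed Chebyshev schedule tolerates a nonquadratic term whose size does not shrink with $n$.

**Theorem 8.** There is an absolute constant $\varepsilon>0$ such that $\mathcal S_n$ is composable on $\mathcal C_{\varepsilon,\,n^2/5}$ for every power of two $n\ge4$.

*Proof.* By continuity, assume $Q\succ0$. Number the iterates $x_1,\dots,x_n$. Functions of $\lambda$ applied to vectors are evaluated at $Q$. The constants below do not depend on $\varepsilon\le1$. Set
$$H(x)=h(x)-h(x_n)-\langle\nabla h(x_n),x-x_n\rangle,\qquad d_k=\nabla H(x_k).$$
Since $H\ge0$ is $\varepsilon$-smooth, we have $\|\nabla H\|^2\le2\varepsilon H$, and $\sqrt H$ is $\sqrt\varepsilon$-Lipschitz.

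With $y_k=x_k+Q^{-1}\nabla h(x_n)$ and $y=y_1$, we have $\nabla f(x_k)=Qy_k+d_k$. Therefore
$$y_k=P_{0,k}\,y-\xi_k,\qquad\xi_k=\sum_{j<k}\alpha_jP_{j,k}\,d_j .$$
We compare the trajectory with a straight line. For $k<n$, put
$$u=(1-P)y,\qquad r_k=\sum_{j\ge k}\alpha_j,\qquad e_k=x_k-x_n-r_ku,\qquad\rho_k=\frac{n-k}n .$$
Since $A^2/4\le\sum_{a\le A}[a]^2\le2A^2$, Lemma 5(a) gives $c\rho_k^2\le r_k\le C\rho_k^2$.

*Weights.* Let $b(a)$ be the number of ones in the binary expansion of $a$, and let $w_k=2^{b(n-k)/2}$. If $M$ is a power of two and $1\le a\le M$, then $2^{b(M-a)}=M/2^{b(a-1)}\ge M/a$. This implies
$$w_k^2\ge n/k,\tag{7}$$
$$w_k^2\ge\frac{w_i^2\,[i]}{2(k-i)}\qquad(i<k\le i+[i]),\tag{8}$$
$$w_j\sqrt{n/j}\le w_i\,s_i^{-1/2}\,2^{b(i-j)}\qquad(i-[i]<j\le i),\tag{9}$$
for $1\le i<n$. For (8), write $n-k=(n-i-[i])+([i]-(k-i))$. For (9), write $n-j=(n-i)+(i-j)$.

Counting according to the lowest nonzero digit gives
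$$\sum_{2^m\le a<2^{m+1}}[a]^22^{b(a)}=2\cdot4^m+4(4^m-3^m)\le6\cdot4^m .$$
Consequently,
$$\sum_{a=1}^{n-1}s_a^2\,2^{b(a)}(a/n)^{-31/16}\le C.\tag{10}$$
Finally, put $\bar w_k=w_k\rho_k^{1/8}$ and
$$X=\|\min(1,\lambda)^{3/2}y\|,\qquad Y^2=\sum_{k<n}\frac{\alpha_k}{r_k}H(x_k),\qquad\Delta=\max_{k<n}\frac{\|d_k\|}{\bar w_k\sqrt{n/k}} .$$
By (7), $\|d_j\|\le\Delta w_j^2\rho_j^{1/8}$. So (10) with $a=n-j$ gives
$$\sum_{j<n}\alpha_j\rho_j^{-33/16}\|d_j\|\le C\Delta,\qquad\sum_{j<n}\frac{\alpha_j}{r_j}\bar w_j^2\le C.\tag{11}$$

*Step 1: $\|Q^{1/8}\xi_k\|\le Cw_k\Delta$.* Expand $k-1$ in decreasing powers of two, and let $i$ range over the nonzero partial sums. The intervals $(i-[i],i]$ partition $\{1,\dots,k-1\}$. Moreover $k-i\le[i]$ and $\sum_is_i\le1$.

Fix $i$ and put $\tau=(k-i)/n$. Lemma 5(c) gives $\lambda^{1/8}|P_{i,k}|\le C\tau^{-1/2}$. For $i-[i]<j<i$, put $\sigma=(i-j)/n$. Since $\sigma,\tau\le s_i$,
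$$|1-\alpha_i\lambda|\le Cs_i^2(\sigma^{-2}+\lambda)^{29/32}(\tau^{-2}+\lambda)^{3/32}.$$
Apply Lemma 5(c) to the outer factors of $P_{j,k}=P_{j,i}(1-\alpha_i\lambda)P_{i,k}$. This gives
$$\lambda^{1/8}|P_{j,k}|\le Cs_i^2\sigma^{-15/8}\tau^{-1/2}.$$
Here $[j]=[i-j]$. By (9) and (10), the interval $(i-[i],i]$ contributes at most $Cs_i^{3/2}\tau^{-1/2}w_i\Delta$. By (8), this is at most $Cs_iw_k\Delta$. Summing over $i$ proves the claim.

*Step 2: $\|e_k\|\le C\bar w_k(X+\Delta)$.* Unrolling the iteration from $k$ to $n$ gives
$$e_k=m_k\,y-(1-P_{k-1,n})\xi_k+\sum_{j\ge k}\alpha_jP_{j,n}d_j,$$
where $m_k=(1-P_{k-1,n})P_{0,k}-r_k(1-P)$. We have
$$|1-P_{k-1,n}|\le C\rho_k^{1/8}\lambda^{1/8}.\tag{12}$$
Indeed, the left side is at most $r_k\lambda$ if $r_k\lambda\le1$. Otherwise it is at most $C\rho_k^{-1/16}(r_k\lambda)^{1/8}$, by Lemma 5(c).

Step 1 and (12) bound the second term of $e_k$. The third is at most $C\rho_k^2\Delta$, by Lemma 5(c) and (11).

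For $\lambda\le1$, the linear terms of $m_k$ cancel and $|m_k|\le Cr_k\lambda^2$. For $\lambda\ge1$, use (12) and $\lambda^{1/8}|P_{0,k}|\le C\sqrt{n/k}\le Cw_k$ to get $|m_k|\le C\bar w_k$. The first term is thus at most $C\bar w_kX$.

*Step 3: $\Delta\le C\sqrt\varepsilon\,(X+Y)$ for small $\varepsilon$.* Given $k<n$, let $j$ be the largest power of two not exceeding $k$. Then
$$r_j\ge\max(c,r_k),\qquad\alpha_j\ge c(k/n)^2,\qquad w_j^2=n/j\le2n/k .$$
In particular, $\sqrt{H(x_j)}\le CYn/k$. Convexity gives $H(x_n+r_ku)\le(r_k/r_j)H(x_n+r_ju)$. Using Step 2 and (7), we get
$$\begin{aligned}\sqrt{H(x_k)}&\le\sqrt\varepsilon\,\|e_k\|+C\rho_k\big(\sqrt{H(x_j)}+\sqrt\varepsilon\,\|e_j\|\big)\\&\le C\bar w_k\sqrt{n/k}\,\big(Y+\sqrt\varepsilon\,(X+\Delta)\big).\end{aligned}$$
Thus $\Delta\le C\sqrt\varepsilon\,Y+C\varepsilon(X+\Delta)$, and the last $\Delta$ can be absorbed.

*Step 4: proof of (5).* Put $\xi=\xi_n$, $\bar d=\sum\alpha_kd_k$ and $g=\nabla f(x_n)=QPy-Q\xi$. Note that $x_1-x_n=u+\xi$. With $\zeta=z-x_n$, the right side of (5) minus its left side is
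$$E=\tfrac12\|u+\xi\|^2-\tfrac12\|g\|^2+\langle g-u-\xi,\zeta\rangle+\tfrac12\zeta^TQ\zeta+H(z).$$
Let $J_k=\langle d_k,x_k-x_n\rangle-H(x_k)\ge0$. Convexity and $r_k\le1$ give
$$H(z)\ge\langle d_k,\zeta\rangle-\frac{J_k}{r_k}=\langle d_k,\zeta-u\rangle+\frac{H(x_k)-\langle d_k,e_k\rangle}{r_k}.$$
Average these inequalities with weights $\alpha_k$. By Cauchy–Schwarz, Step 2 and (11),
$$H(z)\ge\langle\bar d,\zeta-u\rangle+Y^2-C\sqrt\varepsilon\,Y(X+\Delta).$$
Minimizing over $\zeta$, we obtain
$$\begin{aligned}E\ge{}&\tfrac12\|u\|^2+\langle u,\xi-\bar d\rangle-\tfrac12\|g\|^2-\tfrac12\|Q^{-1/2}(u+\xi-g-\bar d)\|^2\\&+Y^2-C\sqrt\varepsilon\,Y(X+\Delta),\end{aligned}\tag{13}$$
where $u+\xi-g-\bar d=(1-(1+\lambda)P)y+(\xi-\bar d)+Q\xi$.

We have $|P_{j,n}-1|\le\lambda$ for $\lambda\le1$. Together with Lemma 5(c) and (11), this yields
$$\|(1+\lambda)\xi\|+\|\min(1,\lambda)^{-1}(\xi-\bar d)\|\le C\Delta .$$
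Since $\alpha_k\le1/2$ and $\sum\alpha_k=1$, Bernoulli's inequality and $1-t\le e^{-t}$ give
$$(1-\lambda/2)^2\le P(\lambda)\le e^{-\lambda}\qquad(0\le\lambda\le2).\tag{14}$$
By (14) and Lemma 5(b), each of the functions
$$\min(1,\lambda)(1-P),\qquad\frac{\lambda^2P}{1+\lambda},\qquad\frac{1-(1+\lambda)P}{\sqrt\lambda}$$
lies between $0$ and $\min(1,\lambda)^{3/2}$. On expanding the first line of (13), the terms containing $\xi$ or $\bar d$ are therefore bounded by $C\Delta(X+\Delta)$. What remains is $\langle y,\Lambda y\rangle$, where
$$\Lambda(\lambda)=\frac{\big(1-(1+\lambda)P\big)\big(\lambda-1+(1+\lambda^2)P\big)}{2\lambda}.$$
For $\lambda\le2$, both factors of the numerator are at least $c\lambda^2$, by (14). For $\lambda\ge2$, they are at least $1/4$ and $\lambda/2$ respectively, by Lemma 5(b). Hence $\langle y,\Lambda y\rangle\ge cX^2$, and Step 3 gives
$$E\ge cX^2+Y^2-C\sqrt\varepsilon\,(X+Y)^2 .$$
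This is nonnegative for a sufficiently small absolute $\varepsilon$. ∎

*Proof of the upper bound in Theorem 2.* Let $K=\min(N+1,\sqrt{5\varepsilon L/\ell})$, with $K=N+1$ if $\ell=0$. If $K\ge4$, take the largest power of two $n\le K$ and multiply $\mathcal S_n$ by $n^2/(5L)$. Otherwise take $n=2$ and the single step $1/(2L)$.

In both cases we have a schedule that is composable on $\mathcal C_{\ell,L}$. It has $n-1\le N$ steps and length at least $n^2/(8L)$, with $n\ge cN/(1+\nu)$.

Apply Lemma 7 a total of $\lfloor\log_2((N+1)/n)\rfloor$ times, and pad with zero steps. Each application multiplies the length by $2^p$, so the final length satisfies
$$T\ge\frac{n^2}{8L}\Big(\frac N{2n}\Big)^p\ge c\,\frac{N^2}L(1+\nu)^{p-2}.$$
Taking $z=x^*$ in (5) gives $\mathcal W_N\le1/(2T)$. ∎

## 6. LOWER BOUND

Quadratic instances force most steps to be short compared with $1/\ell$. To exploit this, we need a silver lower bound in which a short step counts only in proportion to its length. The main theorems cited in Section 1 count every step, so we prove the required version.

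The strategy of linking low-dimensional trajectories at selected long steps comes from that literature (Ma and Chen (2026); Ye and Liu (2026)). Jeong and Hong (2026) also construct such trajectories backward. We claim no novelty for this strategy.

Define the concave increasing function
$$\Psi(s)=\min_{j\in\{2,3,\dots\}}\big\{(1+4/j)s+9^j\big\},\qquad s\ge0 .$$
The rescaling $\psi\mapsto\gamma^2\psi(\cdot/\gamma)$ preserves smoothness and multiplies trajectories by $\gamma$.

**Lemma 9.** Let $\beta_0,\dots,\beta_{m-1}\ge0$ have sum $s$. There exist a nonnegative $\psi\in\mathcal F_{0,1}$ on $\mathbb R^2$ and numbers $0<D\le\Psi(s)$ and $\tau>0$ with the following properties.

(i) $\psi(z,0)=0$ for $z\le0$.

(ii) $\partial_2\psi(z,w)=0$ for $w\ge\tau$.

(iii) The iterates of (GM) from $(D,0)$ with these steps stay in $\{z\ge0,\ w\le\tau\}$. At the last one, $w=\tau-1$ and $\partial_2\psi=-1$.

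*Proof.* Let $j$ attain $\Psi(s)$. Put $\vartheta=1/j$ and $o=(\vartheta,-\vartheta)$. Let $A$ be the arc of unit vectors from $v^\circ=(\sqrt{1-\vartheta^2},\vartheta)$ to $(0,1)$. Define
$$K=\operatorname{conv}\big(\{0\}\cup(o+A)\big),\qquad\psi_0(x)=\max_{g\in K}\big\{\langle g,x\rangle-\tfrac12\|g\|^2\big\}.$$
Then $\psi_0\ge0$ belongs to $\mathcal F_{0,1}$, and its gradient is the projection onto $K$. The set $K$ lies in the unit disc centred at $o$ and in the upper half-plane. Writing $X=x-o$, we deduce:

- if $X=rv$ with $r\ge1$ and $v\in A$ (region I), then $\nabla\psi_0(x)=o+v$;
- if $X=rv^\circ-(0,t)$ with $r\ge1$ and $t\ge0$ (region II), then $\nabla\psi_0(x)=o+v^\circ$, which is horizontal.

We construct a trajectory backward from $X^m=(0,1)$. Given $X^{k+1}$ in region I, put $Z=X^{k+1}+\beta_ko$.

If $v=Z/\|Z\|$ lies in $A$, set $X^k=Z+\beta_kv$ and call this a *turning step*. Since $\|o\|\le1$, we have $\|X^k\|\ge\|X^{k+1}\|$, so $X^k$ is in region I.

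Otherwise $Z$ lies below the line spanned by $v^\circ$. Set $X^k=X^{k+1}+\beta_k(o+v^\circ)$. This point is below the same line and has second coordinate at least $\vartheta$, so it is in region II. We use the same formula for all earlier points, which remain in region II.

The points $x^k=X^k+o$ form a trajectory of (GM) on $\psi_0$. Both coordinates are nonincreasing in $k$, and $x^m=\nabla\psi_0(x^m)=(\vartheta,1-\vartheta)$.

Let $\Sigma=X_1+X_2$. Going backward, a turning step increases $X_1/\Sigma\in[0,1]$ by $\vartheta\beta_k/\Sigma^{k+1}$. It increases $\log\Sigma$ by at most $\sqrt2\beta_k/\Sigma^{k+1}$. The other steps leave $X_2$ unchanged. With $\Gamma=e^{\sqrt2j}$, it follows that
$$x_2^0\le\Gamma,\qquad x_1^0\le\vartheta+(1+\vartheta)s .$$

Every $g\in o+A$ has $g_1\ge\vartheta$ and $0\le g_2\le1$. Hence $\psi_0$ vanishes when $x_1\le-j\Gamma$ and $x_2\le\Gamma$. Also, $(g_1,g_2)\in K$ implies $(g_1,0)\in K$, so $\partial_2\psi_0=0$ when $x_2\le0$.

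Rescale $(z,w)\mapsto\psi_0(z-j\Gamma,\,x_2^0-w)$ by $\gamma=1/(1-\vartheta)$. The result satisfies (i)–(iii) with $\tau=\gamma x_2^0$ and
$$D=\gamma(x_1^0+j\Gamma)\le(1+4/j)s+1+2j\Gamma\le\Psi(s).\qquad∎$$

Given a schedule $\beta$, select a set $S$ of $k$ positions whose steps $b_1,\dots,b_k$ exceed one. The remaining steps form $k+1$ possibly empty *gaps*, of lengths $\sigma_0,\dots,\sigma_k$. Define
$$U_S=\frac{\prod_{i=0}^k\Psi(\sigma_i)}{\prod_{i=1}^k(b_i-1)},\qquad U(\beta)=\min_SU_S .$$
The empty set is allowed, and we set $U_S=\infty$ if a selected step is at most one. Let $\beta^\sharp$ denote $\beta$ followed by its reversal.

**Lemma 10.** For every schedule $\beta$, there exist $F\in\mathcal F_{0,2}$ and a start at distance one from a minimizer for which the final error is at least $1/(4U(\beta^\sharp))$.

*Proof.* Fix $S$ with $U_S<\infty$, and put $D_0=1$ and $\tau_{-1}=0$. For $i<k$, apply Lemma 9 to gap $i$. Rescale by a factor $\gamma_i\ge D_i/\Psi(\sigma_i)$ so that the start becomes $(D_i,0)$. Call the resulting function $\psi_i$ and its threshold $\tau_i$, and put $D_{i+1}=\gamma_i(b_{i+1}-1)$.

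With $\gamma=D_k/(2\sigma_k+1)$ and $\chi(z)=\max_{0\le g\le\gamma}(gz-g^2/2)$, define
$$F(z_0,\dots,z_k)=\sum_{i<k}\psi_i(z_i-\tau_{i-1},z_{i+1})+\chi(z_k-\tau_{k-1}).$$
Each coordinate appears in at most two terms, so $F\in\mathcal F_{0,2}$. Moreover $F\ge0=F(0)$. Start from $(1,0,\dots,0)$.

By induction, the pair $(z_i-\tau_{i-1},z_{i+1})$ follows the trajectory of Lemma 9 during gap $i<k$. Indeed, along that trajectory the preceding term does not act on $z_i$, by (ii) and (iii). All later terms are at their minimum, by (i) and (iii). The selected step then takes $z_{i+1}$ to $\tau_i+D_{i+1}$.

In the last gap, $z_k-\tau_{k-1}$ decreases at speed $\gamma$ to $(\sigma_k+1)\gamma$. The final error is thus at least
$$\frac{D_k^2}{4\sigma_k+2}\ge\frac1{4V_S},\qquad V_S=\Psi(\sigma_k)\prod_{i=1}^k\frac{\Psi(\sigma_{i-1})^2}{(b_i-1)^2}.$$

A selection in $\beta^\sharp$ is a pair $(S,S')$ of selections in $\beta$. Its middle gap contributes $\Psi(\sigma+\sigma')\ge\sqrt{\Psi(\sigma)\Psi(\sigma')}$, where $\sigma,\sigma'$ are the lengths of their last gaps. Hence $U_{(S,S')}\ge\sqrt{V_SV_{S'}}$, and $\min_SV_S\le U(\beta^\sharp)$. ∎

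**Lemma 11.** If $\sum_k\min(1,\beta_k)\le m$, then $U(\beta)\le C(m+1)^p\log^C(m+2)$.

*Proof.* Replace each maximal run of steps at most one, of total length $t$, by $\lceil t\rceil$ unit steps. This does not decrease $U$ and leaves at most $2m+1$ steps. It therefore suffices to bound
$$u_n=\sup_{\beta\in[1,\infty)^n}U(\beta),\qquad u_0=\Psi(0)=81 .$$

*Structure of a maximizer.* The function $U$ is continuous. If the steps in a nonempty set $S$ tend to infinity while the others stay bounded, then $U_S\to0$. So the supremum is attained. Fix a maximizer with $n\ge1$, and call $S$ *tight* if $U_S=u_n$.

Selecting an additional position $i$ splits a gap into parts of lengths $l$ and $r$. It multiplies $U_S$ by
$$\frac{\Psi(l)\Psi(r)}{(\beta_i-1)\Psi(l+r+\beta_i)}.$$
This factor is strictly increasing in $l$ and $r$, because $\log\Psi$ is strictly concave. Thus $\log U_S$ is submodular on the subsets of $\{i:\beta_i>1\}$, strictly so for disjoint nonempty sets. Tight sets are therefore closed under intersection, and no two nonempty tight sets are disjoint.

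The empty set is tight. Otherwise some position belongs to every tight set, and slightly decreasing its step increases $U$. Some nonempty set is also tight, since otherwise slightly increasing a step increases $U$. Hence there is a smallest nonempty tight set.

This set is a singleton. Suppose it contains two positions with $\beta_i\ge\beta_{i'}$. Replace their steps by $\beta_i+t+t^3$ and $\beta_{i'}-t$. For small $t>0$, their sum increases and $(\beta_i-1)(\beta_{i'}-1)$ decreases. Every tight value then increases, a contradiction.

Let the singleton be $\{i\}$, with gap lengths $l$ and $r$. By reversal, assume $l\le r$. Put $x=\Psi(l)$, $y=\Psi(r)$ and $u=u_n$. Tightness gives
$$u=\Psi(l+r+\beta_i)=\frac{xy}{\beta_i-1},\qquad x\le u_{i-1},\qquad y\le u_{n-i}.$$
The last two inequalities hold because further selections on either side cannot lower $U_{\{i\}}$.

Let $j$ attain $\Psi(r)$, and put $\eta=4/j$. Comparison with $j+1$ gives $r\le2j(j+1)9^j$. Hence $y\le C^j$ and $\eta\le C/\log x$. Since $l+1\le x$,
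$$u\le y+(1+\eta)(l+\beta_i)\le y+x'+x'y/u,\qquad x'=(1+\eta)x.\tag{15}$$

*The silver inequality.* Put $q=1/p$. We claim that, for $a,b\ge0$,
$$a+b+ab\ge1\quad\Longrightarrow\quad a^q+b^q\ge1.\tag{16}$$
By monotonicity and symmetry, it suffices to take $b=(1-a)/(1+a)$ and $0\le a\le a_0=\sqrt2-1$. Equality holds at both endpoints. The derivative of $a^q+b^q$ has the sign of
$$G(a)=(1-q)\log(b/a)+\log\big((1+a)^2/2\big),$$
with $G(0^+)=\infty$ and $G(a_0)=0$.

In turn, $G'$ has the sign of $2qa-(1+q)a^2-(1-q)$. This expression increases on $[0,a_0]$, because $q/(1+q)>a_0$. So $G$ changes sign at most once, from positive to negative. The minimum of $a^q+b^q$ is therefore at an endpoint, proving (16).

*Induction.* Equations (15) and (16) give $u^q\le(1+\eta)x^q+y^q$. Let $\Phi(t)=t^q/\log^Bt$, where $B\ge1$ is an absolute constant large enough that $\eta\le B\log2/\log x$.

If $u\ge2x$, then $\log^Bu\ge(1+\eta)\log^Bx$. If $u<2x$, then $u^q\le x^q+y^q$. Since $u\ge y\ge x$, both cases give
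$$\Phi(u)\le\Phi(x)+\Phi(y).$$
The function $\log\Phi$ is convex in $\log t$. Hence $\Phi(x)\le\max(\Phi(81),\Phi(u_{i-1}))$, and similarly for $y$. Induction yields $\Phi(u_n)\le(n+1)\Phi(81)$. This first gives $\log u_n\le C\log(n+2)$, and then the stated bound. ∎

*Proof of the lower bound in Theorem 2.* Fix an $N$-step schedule $\alpha$ and let $P(\lambda)=\prod_k(1-\alpha_k\lambda)$. Scalar quadratics give
$$\lambda P(\lambda)^2\le2\mathcal W(\alpha)\qquad(0\le\lambda\le L).\tag{17}$$
The polynomial $tP(Lt^2)$ has degree at most $2N+1$ and derivative one at zero. Bernstein's inequality on $[-1,1]$ therefore gives $\mathcal W(\alpha)\ge L/(2(2N+1)^2)$. This settles the case $\nu\le1$.

Let $\nu\ge1$. Since $L/N^2=\ell/\nu^2$, we must show that
$$\mathcal W(\alpha)\ge c\,\ell\,\nu^{-p}\log^{-C}(2+\nu).$$
We may assume $\mathcal W(\alpha)\le\ell/2$. Then (17) gives $|P|\le1$ on $[\ell,L]$. Put $\beta_k=\ell\alpha_k/2$.

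If $\ell\le L/2$, the extremal growth property of the Chebyshev polynomial $T_N$ gives
$$\prod_k(1+2\beta_k)=P(-\ell)\le T_N\Big(1+\frac{4\ell}{L-\ell}\Big)\le e^{4\nu}.$$
Since $\log(1+2\beta)\ge\min(1,\beta)$, we obtain $\sum_k\min(1,\beta_k)\le4\nu$. This also holds if $\ell>L/2$, because then $N\le\sqrt2\,\nu$.

Take $F$ from Lemma 10. The function $f=\ell F/2$ belongs to $\mathcal C_{\ell,L}$, and running $\alpha$ on $f$ is the same as running $\beta$ on $F$. Lemma 11 with $m=8\nu$ gives
$$\mathcal W(\alpha)\ge\frac\ell{8U(\beta^\sharp)}\ge\frac{c\,\ell}{\nu^p\log^C(2+\nu)}.\qquad∎$$

This proof uses only functions in $\mathcal Q_{0,L}\cup\mathcal F_{0,\ell}$. Up to the logarithmic factor, finding one schedule that works for both classes separately is thus as hard as handling all their sums.

## 7. CONCLUSION

With step $1/L$, the gap between quadratic and general smooth convex functions is at most $e$. With optimized nonnegative steps and $\ell\le L$, adding an $\ell$-smooth convex term to a quadratic creates a gap of $(1+N\sqrt{\ell/L})^{2-p}$, up to logarithms. The upper bound is attained by the silver recursion built on deformed Chebyshev steps.

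The logarithmic factor in the lower bound remains in general, although Jeong and Hong (2026) remove it when $\ell$ is comparable to $L$. We do not treat negative, adaptive or random steps, and we prove no lower bound matching Corollary 3. Our absolute constants are large. The semidefinite formulation of Bousselmi et al. (2022) applies to $\mathcal C_{\ell,L}$ and could be used to find practical values of $\theta$ and $\varepsilon$.
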